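\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dm}[1]{\|#1\|_{\rm dm}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\rtr}{\rho_{\rm tr}}
\newcommand{\rid}{\rho_{\rm id}}
\newcommand{\seeproof}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\medskip}

\title{Beyond the Joint Spectral Radius: Exact Rates of Transverse Convergence and Policy Identification in Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-value iteration (Q-VI) is known to approach the line $\cX_1=Q^*+\operatorname{span}(\one)$ at every rate above $\bar\rho$, the joint spectral radius of a projected switching family. This estimate also bounds the time at which the greedy policy becomes optimal. We replace both bounds by exact worst-case rates, for every finite transition kernel. The best rate of approach to $\cX_1$ that holds uniformly over rewards and initial points is $\rtr$, the largest nonlinear spectral radius in a finite family of reward-free operators. Identification has its own rate $\rid$: if the initial error is at most $r$ times the action gap, the worst-case identification time is asymptotic to $\log r/\log(1/\rid)$. The rates satisfy $\rid\le\rtr\le\bar\rho$, and both inequalities can be strict. We also determine exactly when each new rate is below the discount factor $\gamma$. The criterion for $\rid$ admits periodic and multichain models, and it yields a dichotomy. With $H=1/(1-\gamma)$ and $r=H^2$, the worst-case identification time of a kernel is either $O(\log H)$ or $\Theta(H\log H)$.
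\end{abstract}

\section{Introduction}

Q-value iteration (Q-VI) solves a discounted Markov decision process (MDP) by applying the Bellman operator repeatedly~\cite{puterman}. Its error contracts by the discount factor $\gamma$ at each step. Adding a constant to a Q-function changes no decision, however, so the greedy policy can settle long before the error is small.

Lee~\cite{lee} made this observation quantitative by measuring the distance to the line $\cX_1=Q^*+\operatorname{span}(\one)$. The main theorem of that paper is
\begin{equation}\label{eq:lee}
\dist_2(Q_k,\cX_1)\le c_\varepsilon(\bar\rho+\varepsilon)^k\dist_2(Q_0,\cX_1),
\end{equation}
where $\bar\rho\le\gamma$ is the joint spectral radius (JSR) of the discounted policy matrices with the constant direction projected out. The constant $c_\varepsilon$ depends on neither the reward nor $Q_0$. From~\eqref{eq:lee} one obtains a bound on the time needed to enter the practically optimal solution set (POSS), on which the greedy policy is optimal. In this paper we find the best possible rate in each of these two statements.

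The JSR allows every sequence of policies, whereas Q-VI is more constrained. An action whose optimality gap exceeds the current error is never selected again. An action whose gap is far below the error competes almost as if it were optimal. Hence, apart from short transitions, the error follows a reward-free maximization over a \emph{menu} of actions, and the menu can only shrink. At most $|\cS||\cA|$ changes of menu occur, whatever the reward.

This description leads to two rates. The first, $\rtr$, is the slowest decay modulo constants among all menus. We prove~\eqref{eq:lee} with $\rtr$ in place of $\bar\rho$, keeping the constant independent of the reward, and show that no smaller rate is valid. The second, $\rid$, also discards the directions that the actions of a menu can never tell apart. We prove that it is the exact worst-case rate of policy identification. It can be zero when $\rtr=\bar\rho=\gamma$, so no estimate of the distance to $\cX_1$ can give the correct identification time in general.

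Finally, we characterize strict improvement over $\gamma$. Ergodicity of every stationary policy is necessary but not sufficient for $\bar\rho<\gamma$~\cite{lee}. It is both necessary and sufficient for $\rtr<\gamma$. The criterion for $\rid<\gamma$ is weaker still, and under it the identification time depends only logarithmically on the horizon $1/(1-\gamma)$.

\section{Related work}

The closest work is~\cite{lee}, from which we take the POSS, the invariant-tube viewpoint and the questions studied here. The same JSR is the certified rate of deflated Q-VI in~\cite{leedeflated}. Classical global estimates rest on multistep span contraction~\cite{fst,puterman}. Zurek and Chen~\cite{zurek} obtain geometric rates from an error bound for two modified algorithms, relaxed value iteration and restarted Halpern iteration.

Other results concern a fixed reward. For a unique optimal policy, Morton and Wecker~\cite{morton} bound the asymptotic rate by $\gamma$ times the subdominant eigenvalue modulus of that policy. Schweitzer and Federgruen~\cite{sf} show that undiscounted value iteration converges geometrically whenever it converges, and they study when the rate is uniform. Akian, Gaubert and Nussbaum~\cite{agn} bound asymptotic rates by the nonlinear spectral radius of the semiderivative at the fixed point. In our notation that radius is $\gamma\kappa(\Phi^*)$. Mustafin et al.~\cite{mustafin1,mustafin2} prove a gain over $\gamma$ for a unique ergodic optimal policy, with a factor that depends on the gap and the initial error. Finite identification is the subject of turnpike theory~\cite{shapiro,feinberg}. To our knowledge, neither of the two reward-uniform rates has been determined before.

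Several of our tools are standard. Reward-free operators appear as recession operators~\cite{agh} and as upper transition operators. Their ergodicity coefficients and limit behavior are studied in~\cite{hermans,debock,ag}, and their growth rates are cone spectral radii in the sense of Bonsall~\cite{mpn}. Discarding actions through error bounds goes back to MacQueen~\cite{macqueen}, and our count of one discarded gap per stage resembles Ye's analysis of policy iteration~\cite{ye}. The subspace that we factor out is an unobservable subspace in the sense of Kalman~\cite{kalman}. Uniformity in the discount factor comes from Hoffman's error bound~\cite{hoffman}.

\section{Preliminaries}

\subsection{Notations}
Vector inequalities and absolute values are componentwise, and $\one$ is the all-ones vector. The diameter seminorm is $\dm{v}=\max_iv_i-\min_iv_i$, and the same symbol denotes the induced seminorm of a stochastic matrix. Distances in the Euclidean and infinity norms are written $\dist_2$ and $\dist_\infty$. A stochastic matrix is \emph{ergodic} if it has a single recurrent class and that class is aperiodic. Transient states are allowed.

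\subsection{Markov decision process}
The state space $\cS$ and action space $\cA$ are finite, with at least two elements each. Put $n=|\cS|$ and $m=|\cS||\cA|$. The row vector $P_{sa}=P(\cdot|s,a)$ is the transition law, $R(s,a)$ is the expected reward, and $\gamma\in(0,1)$. A deterministic policy $\pi$ or a stochastic policy $\mu$ induces a state transition matrix $P_\pi$ or $P_\mu$. Let $Q^*$ be the optimal Q-function, and define
\[
V^*(s)=\max_aQ^*(s,a),\qquad g(s,a)=V^*(s)-Q^*(s,a),\qquad \Phi^*(s)=\{a:g(s,a)=0\}.
\]
We call $g(s,a)$ the \emph{gap} of $(s,a)$. If some gap is positive, $\bar\Delta$ denotes the smallest positive one.

\subsection{Q-value iteration}
Q-VI is the recursion
\[
Q_{k+1}(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q_k(s',a').
\]
We write $e_k=Q_k-Q^*$ and $u_k(s)=\max_aQ_k(s,a)-V^*(s)$. Since
\[
\tfrac12\dm{e_k}=\dist_\infty(Q_k,\cX_1)\le\dist_2(Q_k,\cX_1)\le\sqrt m\,\dist_\infty(Q_k,\cX_1),
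\]
the choice of distance affects constants only.

\section{Menu model of Q-VI}

\subsection{Switching system}
The restricted JSR in~\eqref{eq:lee} equals
\begin{equation}\label{eq:jsr}
\bar\rho=\gamma\lim_{k\to\infty}\max_{\pi_1,\dots,\pi_k}\dm{P_{\pi_k}\cdots P_{\pi_1}}^{1/k}.
\end{equation}
The proof of~\cite[Proposition~3]{lee} gives this formula for the state-action matrices $P\Pi^\pi$, where $\Pi^\pi$ selects the actions of $\pi$. It transfers to $P_\pi=\Pi^\pi P$, because a product of length $k$ in either family is a product of length $k-1$ in the other, multiplied on both sides by stochastic matrices.

\subsection{Definitions}
A \emph{menu} $\Phi$ assigns a nonempty set $\Phi(s)\subseteq\cA$ to each state. The full menu is denoted by $\cA$. We write $\pi\in\Phi$ if $\pi$ is deterministic and $\pi(s)\in\Phi(s)$ for all $s$. Define
\[
(T_\Phi v)(s)=\max_{a\in\Phi(s)}P_{sa}v,\qquad
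\sigma_\Phi(v)=\max_s\max_{a,b\in\Phi(s)}(P_{sa}-P_{sb})v .
\]
The operator $T_\Phi$ is monotone and positively homogeneous, and it commutes with adding constants. The seminorm $\sigma_\Phi$ measures how far $v$ separates the actions of the menu. For $\pi\in\Phi$, let
\[
N_\Phi=\{w\in\mathbb R^n:\sigma_\Phi(P_\pi^jw)=0\text{ for }0\le j<n\},\qquad
|v|_\Phi=\min_{w\in N_\Phi}\dm{v-w}.
\]
By the Cayley--Hamilton theorem, $N_\Phi$ is the largest $P_\pi$-invariant subspace on which $\sigma_\Phi$ vanishes. All policies in $\Phi$ act identically on such a subspace, so $N_\Phi$ does not depend on $\pi$. It contains $\one$, and it can only grow when the menu shrinks. Moreover,
\begin{equation}\label{eq:shift}
T_\Phi(v+w)=T_\Phi v+P_\pi w\quad(w\in N_\Phi),\qquad \sigma_\Phi(v)\le|v|_\Phi\le\dm{v}.
\end{equation}
The first identity remains true if action-dependent costs are subtracted inside the maximum.

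\begin{definition}[Menu rates]
Let
\[
\kappa_k(\Phi)=\max_{v\in[0,1]^n}\dm{T_\Phi^kv},\qquad \alpha_k(\Phi)=\max_{v\in[0,1]^n}|T_\Phi^kv|_\Phi ,
\]
and let $\kappa(\Phi)=\inf_{k\ge1}\kappa_k(\Phi)^{1/k}$ and $\alpha(\Phi)=\inf_{k\ge1}\alpha_k(\Phi)^{1/k}$. Set
\[
\kappa_\sharp=\max_\Phi\kappa(\Phi),\qquad\alpha_\sharp=\max_\Phi\alpha(\Phi),\qquad
\rtr=\gamma\kappa_\sharp,\qquad\rid=\gamma\alpha_\sharp .
\]
\end{definition}

The numbers $\kappa_\sharp$ and $\alpha_\sharp$ depend on $P$ alone. Every finite $k$ certifies an upper bound on each of them.

\begin{lemma}\label{lem:menu}
The following statements hold for every menu $\Phi$.
\begin{enumerate}
\item $\dm{T_\Phi^kv}\le\kappa_k(\Phi)\dm v$ and $|T_\Phi^kv|_\Phi\le\alpha_k(\Phi)|v|_\Phi$. The two infima above are limits.
\item There is $c_0\in(0,1]$ such that $\max_{0\le j<n}\sigma_\Phi(T_\Phi^jv)\ge c_0|v|_\Phi$ for all $v$.
\end{enumerate}
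In addition, $\rid\le\rtr\le\bar\rho\le\gamma$.
\end{lemma}
\seeproof{app:menu}

\subsection{Gap representation of Q-VI}
The reward enters the error dynamics only through the gaps. This normalization is well known; see, for example,~\cite{mustafin1}.

\begin{lemma}\label{lem:gap}
The iterates satisfy
\[
Q_{k+1}(s,a)-V^*(s)=\gamma P_{sa}u_k-g(s,a),\qquad u_{k+1}(s)=\max_a\{\gamma P_{sa}u_k-g(s,a)\},
\]
as well as $\dm{u_k}\le\dm{e_k}$ and $\dm{e_{k+1}}\le\gamma\dm{u_k}$. Every pair $(V^*,g)$ with $\min_ag(s,a)=0$ for all $s$ arises from some reward.
\end{lemma}
\seeproof{app:gap}

\section{Invariant tubes and practically optimal solution set}

The POSS $\cX^*$ consists of the Q-functions whose tie-broken greedy action lies in $\Phi^*(s)$ at every state. Our results hold for any tie-breaking rule. In~\cite{lee}, entrance into $\cX^*$ is certified by a single tube around $\cX_1$. We use one family of tubes $\{u:|u|_\Phi\le\delta\}$ for each menu.

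A menu $\Phi\supseteq\Phi^*$ is \emph{in force at time $k$} if, for all $j\ge k$ and all $s$, every maximizer of $Q_{j+1}(s,\cdot)$ belongs to $\Phi(s)$. The full menu is always in force. If $\Phi^*$ is in force at time $k$, then $Q_j\in\cX^*$ for all $j>k$.

\begin{proposition}[Invariant tubes for a menu]\label{prop:tube}
Let $\Phi$ be in force at time $k$, and let $g_\Phi$ be the largest gap of an action in $\Phi$. Then, for all $t\ge0$:
\begin{enumerate}
\item $\gamma^tT_\Phi^tu_k-\dfrac{g_\Phi}{1-\gamma}\one\le u_{k+t}\le\gamma^tT_\Phi^tu_k$.
\item $|u_{k+t+1}|_\Phi\le\gamma|u_{k+t}|_\Phi$.
\item If $\delta>0$ and $|u_k|_\Phi\le\delta$, the menu $\{a\in\Phi(s):g(s,a)<\delta\}$ is in force at time $k$.
\end{enumerate}
\end{proposition}
\seeproof{app:tube}

Thus the error follows $\gamma T_\Phi$ until it reaches the scale of the largest remaining gap. The corresponding actions then drop out, and a smaller menu takes over.

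\section{Exact rates for approaching $\cX_1$ and identifying the POSS}

The first theorem is the optimal form of~\eqref{eq:lee}.

\begin{theorem}[Exact rate of convergence to $\cX_1$]\label{thm:tr}
Fix a transition kernel $P$.
\begin{enumerate}
\item For every $\varepsilon>0$ there is $c=c(P,\varepsilon)$ such that, for all $\gamma$, $R$, $Q_0$ and $k\ge0$,
\[
\dist_\infty(Q_k,\cX_1)\le c\,\gamma^k(\kappa_\sharp+\varepsilon)^k\dist_\infty(Q_0,\cX_1).
\]
\item There is a reward such that, for every $\gamma$ and $k$, some $Q_0\notin\cX_1$ satisfies
\[
\dist_\infty(Q_k,\cX_1)\ge\rtr^k\dist_\infty(Q_0,\cX_1).
\]
\end{enumerate}
\end{theorem}
\seeproof{app:tr}

Hence $\bar\rho$ can be replaced by $\rtr$ in~\eqref{eq:lee}, and by no smaller number that is valid for all rewards. No assumption is made on the chain structure or on uniqueness of the optimal policy.

We turn to identification. The identification time of a trajectory is the least $K\ge0$ such that $Q_k\in\cX^*$ for all $k\ge K$. For $r\ge1$, let $K_\gamma(r)$ be its supremum over all rewards with a positive gap and all $Q_0$ with $\dm{Q_0-Q^*}\le r\bar\Delta$. Corollary~2 of~\cite{lee} gives $K_\gamma(r)\le\log r/\log(1/(\bar\rho+\varepsilon))+O(1)$.

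\begin{theorem}[Exact rate of policy identification]\label{thm:id}
Fix a transition kernel $P$.
\begin{enumerate}
\item For every $\varepsilon>0$ there is $C=C(P,\varepsilon)$ such that, for all $\gamma$ and $r\ge1$,
\[
K_\gamma(r)\le\frac{\log r}{\log(1/(\gamma\beta))}+C\log\frac{e}{1-\gamma},\qquad\beta=\min\{1,\alpha_\sharp+\varepsilon\}.
\]
\item If $\alpha_\sharp>0$, there is $c=c(P)>0$ such that, for all $\gamma$ and $r\ge1$,
\[
K_\gamma(r)\ge\frac{\log\bigl(c(1-\gamma)r\bigr)}{\log(1/\rid)}-n .
\]
This bound holds even if the initialization is restricted to $Q_0=0$.
\end{enumerate}
In particular, for each $\gamma$,
\[
\lim_{r\to\infty}\frac{K_\gamma(r)}{\log r}=\frac1{\log(1/\rid)},
\]
where the right side is read as $0$ if $\rid=0$.
\end{theorem}
\seeproof{app:id}

A menu consisting of one policy has $N_\Phi=\mathbb R^n$ and contributes nothing to $\rid$. Its slow modes delay the approach to $\cX_1$, but they matter for identification only while a competing action is present. That action in turn alters the dynamics. Section~\ref{sec:ex} illustrates this effect and shows that the logarithmic term in part~1 cannot be omitted.

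\section{Two-stage convergence}

If the constant is allowed to depend on the reward, the intermediate menus are active for only a bounded time. The first and last menus then determine the rate.

\begin{theorem}[Exact rate for a fixed reward]\label{thm:fixed}
Fix $P$, $R$ and $\gamma$. The infimum of all $\beta>0$ for which there is $c$ with
\[
\dist_\infty(Q_k,\cX_1)\le c\beta^k\dist_\infty(Q_0,\cX_1)\qquad\text{for all }Q_0\text{ and }k
\]
equals $\gamma\max\{\kappa(\cA),\kappa(\Phi^*)\}$.
\end{theorem}
\seeproof{app:fixed}

The term $\gamma\kappa(\Phi^*)$ is the local rate that underlies~\cite{morton,sf,agn}. The term $\gamma\kappa(\cA)$ governs the trajectory far from $\cX_1$. They replace the two JSR bounds in~\cite[Theorem~2]{lee}.

\section{Structural conditions for $\rtr<\gamma$ and $\rid<\gamma$}

Consider the following conditions on $P$.
\begin{itemize}
\item[(H1)] The space $\ker(I-P_\pi)$ is the same for all deterministic policies $\pi$.
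\item[(H2)] If $\mu$ is a stochastic policy and $P_\mu w=\lambda w$ with $w\in\mathbb C^n$ and $|\lambda|=1$, then $P_{sa}w=P_{sb}w$ whenever $\mu(a|s)\mu(b|s)>0$.
\end{itemize}
Informally, (H1) says that the controller cannot influence which recurrent class is reached. Condition (H2) says that the actions used by a policy cannot influence a phase that this policy preserves.

\begin{theorem}[Characterization of strict improvement]\label{thm:struct}\leavevmode
\begin{enumerate}
\item $\rtr<\gamma$ if and only if $P_\pi$ is ergodic for every deterministic policy $\pi$.
\item $\rid<\gamma$ if and only if \textup{(H1)} and \textup{(H2)} hold.
\end{enumerate}
\end{theorem}
\seeproof{app:struct}

As a statement about the operators $T_\Phi$, part~1 can also be deduced from the ergodicity criterion of~\cite{hermans}. Theorem~\ref{thm:tr} turns it into a guarantee that is uniform over rewards and discount factors. Part~2 has the following consequence.

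\begin{corollary}[Horizon dichotomy]
Fix $P$ and $p>1$, and let $H=1/(1-\gamma)\to\infty$. If \textup{(H1)} and \textup{(H2)} hold, then $K_\gamma(H^p)=O(\log H)$. Otherwise $K_\gamma(H^p)=\Theta(H\log H)$.
\end{corollary}
\begin{proof}
In the first case, apply Theorem~\ref{thm:id}(1) with $\alpha_\sharp+\varepsilon<1$. In the second, $\rid=\gamma$ and $\log(1/\gamma)\sim1/H$, so the two parts of Theorem~\ref{thm:id} give the claim.
\end{proof}

\section{Examples}\label{sec:ex}

Four examples separate the rates. Their kernels and calculations are in Appendix~\ref{app:ex}.

A three-state model shows that the exact rate is in general neither the JSR nor an eigenvalue modulus of a policy. Every policy has subdominant eigenvalue modulus $2/5$, while
\[
\tfrac25\gamma<\rid=\rtr=\tfrac25\,2^{1/3}\gamma<\tfrac25(2+\sqrt3)^{1/4}\gamma\le\bar\rho .
\]
A four-state model has $\rtr<\bar\rho=\gamma$. There~\eqref{eq:lee} gives no gain over the contraction bound, but Theorem~\ref{thm:tr} gives a gain for all rewards.

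A two-state model with parameter $q\in(0,1]$ has $\rid=\gamma\sqrt{1-q}$ and $\rtr=\bar\rho=\gamma$. For $q=1/2$ it also satisfies $K_\gamma(4)\ge\log_2(1/(8(1-\gamma)))$. Lastly, suppose that the state has an uncontrolled component, such as a season, and that the other component is resampled with probability $\delta$ at each step. Then $\rid\le\gamma(1-\delta)$, however slowly the uncontrolled component mixes.

\section{Conclusion}

For every finite kernel, we determined the optimal reward-uniform rate at which Q-VI approaches $\cX_1$ and the exact worst-case rate at which it identifies the POSS. Both arise from a shrinking sequence of menus, and both can be strictly smaller than the JSR. We also characterized when each is smaller than $\gamma$. Like the JSR, the new rates are limits taken over an exponentially large family. We do not provide an efficient algorithm for them, and our constants may be large.

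\appendix

\section{Structural conditions}

This appendix relies on Lemma~\ref{lem:menu} but on none of the theorems. We use the following standard facts about finite Markov chains. Put $d=n!$ and $E_\mu=\ker(I-P_\mu^d)\subseteq\mathbb R^n$. The space $E_\mu$ is spanned by the real and imaginary parts of the eigenvectors of $P_\mu$ with unimodular eigenvalues. Its elements are constant on each cyclic subclass of each recurrent class, and its dimension is the number of these subclasses. The stochastic matrix $W_\mu=\lim_kP_\mu^{dk}$ is a projection onto $E_\mu$, and $P_\mu^t(I-W_\mu)\to0$.

Since $E_\mu$ is $P_\mu$-invariant, (H2) says exactly that $E_\mu\subseteq N_\Phi$ whenever $\Phi$ is the support of $\mu$.

We also use Hoffman's theorem~\cite{hoffman}: for every matrix $A$ there is $c_A$ such that
\[
\dist_\infty(x,\{z:Az\le b\})\le c_A\|(Ax-b)_+\|_\infty
\]
for all $x$ and all $b$ for which the polyhedron is nonempty. The constant does not depend on $b$.

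\subsection{Uniform convergence under nondecreasing costs}

The next lemma controls the transitions between menus without using the discount factor.

\begin{lemma}\label{lem:lock}
Assume \textup{(H1)} and \textup{(H2)}. There are $\Gamma\ge1$ and $\vartheta\in(0,1)$, depending only on $P$, with the following property. Let $\Phi$ be a menu, let $\pi\in\Phi$, and let $0\le c_0\le c_1\le\cdots$ be cost functions with $c_j(s,\pi(s))=0$ for all $j$ and $s$. If
\begin{equation}\label{eq:cost}
v_{j+1}(s)=\max_{a\in\Phi(s)}\{P_{sa}v_j-c_j(s,a)\},
\end{equation}
then, for all $k\ge j\ge0$, all $s$ and all $a\in\Phi(s)$,
\begin{align}
2\dist_\infty(v_j,E_\pi)&\le\Gamma\vartheta^j\dm{v_0},\label{eq:L1}\\
(P_{sa}-P_{s\pi(s)})v_k&\le c_j(s,a)+\Gamma\vartheta^j|v_0|_\Phi .\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
There are finitely many pairs $(\Phi,\pi)$, so constants may depend on them. Let $\cC$ be the set of recurrent states of $P_\pi$, and write $E=E_\pi$ and $W=W_\pi$. Let $\Psi$ be the menu that equals $\{\pi(s)\}$ on $\cC$ and $\cA$ elsewhere. Let $p$ be the smallest positive transition probability.

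\medskip\noindent\emph{Step 1: two properties of $\Psi$.}
The uniform policy $\mu$ on $\Psi$ has the same recurrent classes and cyclic subclasses as $\pi$. By (H2), $E_\mu\subseteq N_\Psi$. Thus $P_\pi=P_\mu$ on $E_\mu$, and $E_\mu\subseteq E$. The dimensions agree, so
\begin{equation}\label{eq:EN}
E\subseteq N_\Psi .
\end{equation}

Next, no $\pi'\in\Psi$ has a recurrent class $U$ disjoint from $\cC$. Otherwise the probability of absorption in $U$ under $\pi'$ would be a nonzero fixed vector of $P_{\pi'}$ that vanishes on $\cC$. By (H1) it would be fixed by $P_\pi$. But a fixed vector of $P_\pi$ that vanishes on $\cC$ is zero.

Set $\cC_0=\cC$ and $\cC_{i+1}=\cC\cup\{s:P(\cC_i|s,a)>0\text{ for all }a\}$. These sets increase and are stable by index $n$. Each state outside $\cC_n$ has an action that stays outside $\cC_n$. If there were such states, some policy in $\Psi$ would have a recurrent class disjoint from $\cC$. Hence $\cC_n=\cS$. As $\cC$ is closed under $\Psi$, induction on $i$ shows that any product of $i$ policy matrices from $\Psi$ puts mass at least $p^i$ on $\cC$ from each state of $\cC_i$. Consequently,
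\begin{equation}\label{eq:absorb}
\|T_\Psi^nx\|_\infty\le(1-p^n)\|x\|_\infty+\max_{s\in\cC}x(s)\qquad(x\ge0).
\end{equation}

\medskip\noindent\emph{Step 2: a polyhedron of periodic solutions.}
Define
\[
Z_j=\{w\in E:(P_{sa}-P_{s\pi(s)})P_\pi^iw\le c_j(s,a)\text{ for all }s,\ a\in\Phi(s),\ 0\le i<d\}.
\]
The sets $Z_j$ increase with $j$, contain the constants, and are $P_\pi$-invariant. For $w\in Z_j$, the sequence $(P_\pi^tw)_{t\ge0}$ solves~\eqref{eq:cost} from time $j$ on. Let $D_j=\dist_\infty(v_j,Z_j)$, attained at $w_j$. Each step of~\eqref{eq:cost} is nonexpansive in the infinity norm, so
\begin{equation}\label{eq:stay}
\|v_{j+t}-P_\pi^tw_j\|_\infty\le D_j\qquad(t\ge0).
\end{equation}
In particular, $D_j$ is nonincreasing. Also $D_0\le\dm{v_0}$.

We have $v_{i+1}\ge P_\pi v_i$. Put
\[
\xi_i=\max_{s\in\cC}(v_{i+1}-P_\pi v_i)(s),\qquad S_j=\sum_{i\ge j}\xi_i .
\]
Take a stationary distribution $\nu$ of $P_\pi$ with support $\cC$, and let $\nu_0$ be its smallest positive entry. Then $\nu v_{i+1}-\nu v_i\ge\nu_0\xi_i$. By~\eqref{eq:stay}, all the numbers $\nu v_{j+t}$ lie within $D_j$ of $\nu w_j$. Summing gives
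\begin{equation}\label{eq:tail}
S_j\le2D_j/\nu_0 .
\end{equation}

\medskip\noindent\emph{Step 3: comparison with the menu $\Phi\cap\Psi$.}
Fix $j$. Let $\tilde v$ solve~\eqref{eq:cost} with the menu $\Phi\cap\Psi$, starting from $\tilde v_j=v_j$. The sequence $v$ solves this recursion up to an error of at most $\xi_i$ at step $i$. Therefore
\[
\|v_{j+t}-\tilde v_{j+t}\|_\infty\le S_j-S_{j+t}.
\]
By~\eqref{eq:EN}, $z_t=\tilde v_{j+t}-P_\pi^tWv_j$ solves the same recursion as $\tilde v$. Thus $P_\pi z_t\le z_{t+1}\le T_\Psi z_t$, which gives $|z_{t+1}|\le T_\Psi|z_t|$. On $\cC$ we have $z_t=P_\pi^t(I-W)z_0$. So $\|z_t\|_\infty$ is nonincreasing, and~\eqref{eq:absorb} yields
\[
\|z_{t+n}\|_\infty\le(1-p^n)\|z_t\|_\infty+\|P_\pi^t(I-W)\|_\infty\|z_0\|_\infty .
\]
It follows that $\|z_t\|_\infty\le\delta_t\|z_0\|_\infty$ for a sequence $\delta_t\downarrow0$ that depends only on $P$ and $\pi$. Since $z_0=(I-W)(v_j-w_j)$ has norm at most $2D_j$,
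\begin{equation}\label{eq:near}
\|v_{j+t}-P_\pi^tWv_j\|_\infty\le2\delta_tD_j+S_j-S_{j+t}.
\end{equation}

\medskip\noindent\emph{Step 4: geometric decay.}
The polyhedra $Z_j$ share one constraint matrix, which does not involve the costs. Let $c_A$ be its Hoffman constant, and put $B=2c_A+1$. Choose a multiple $M$ of $d$ with $4B\delta_M\le1$, and let $N=M+d$. Put $w=Wv_j$ and $\zeta=2\delta_MD_j+S_j-S_{j+N}$. By~\eqref{eq:near},
\[
\|v_{j+M+i}-P_\pi^iw\|_\infty\le\zeta\qquad(0\le i\le d).
\]
For $0\le i<d$ and $a\in\Phi(s)$, the recursion gives $P_{sa}v_{j+M+i}-v_{j+M+i+1}(s)\le c_{j+N}(s,a)$. Hence $w\in E$ violates each inequality defining $Z_{j+N}$ by at most $2\zeta$. Hoffman's theorem and $\|v_{j+N}-w\|_\infty\le\zeta$ imply
\[
D_{j+N}\le B\zeta\le\tfrac12D_j+B(S_j-S_{j+N}).
\]
Thus $Y_j=D_j+BS_j$ satisfies $Y_{j+N}\le Y_j-D_j/2$. By~\eqref{eq:tail}, $Y_j\le B'D_j$ with $B'=1+2B/\nu_0$. Therefore $Y_{j+N}\le(1-1/(2B'))Y_j$. As $D_j$ is nonincreasing,
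\[
D_j\le B'\bigl(1-1/(2B')\bigr)^{\lfloor j/N\rfloor}\dm{v_0}.
\]
This gives $2D_j\le\Gamma\vartheta^j\dm{v_0}$ for suitable $\Gamma$ and $\vartheta$, and proves~\eqref{eq:L1}.

By~\eqref{eq:stay} and the definition of $Z_j$, the left side of~\eqref{eq:L2} is at most $c_j(s,a)+2D_j$. This proves~\eqref{eq:L2} with $\dm{v_0}$ in place of $|v_0|_\Phi$. Subtracting $w\in N_\Phi$ from $v_0$ subtracts $P_\pi^kw\in N_\Phi$ from $v_k$ and leaves that left side unchanged. Minimizing over $w$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:struct}}\label{app:struct}
\begin{proof}
\emph{Part 1.} If $\kappa_\sharp<1$, the menu $\{\pi\}$ gives $\dm{P_\pi^k}\to0$, so $P_\pi$ is ergodic.

Conversely, suppose that every $P_\pi$ is ergodic. Each $P_\mu$ dominates a positive multiple of some $P_\pi$. Hence a power of $P_\mu$ has a positive column, and $P_\mu$ is ergodic. Therefore $E_\mu=\operatorname{span}(\one)$ for all $\mu$, and (H1) and (H2) hold. With zero costs,~\eqref{eq:L1} gives $\kappa_j(\Phi)\le\Gamma\vartheta^j$ for every menu.

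\medskip\noindent\emph{Part 2, sufficiency.} Apply~\eqref{eq:L2} with zero costs, $k=j$, and every $\pi\in\Phi$. This gives $\sigma_\Phi(T_\Phi^jv)\le\Gamma\vartheta^j|v|_\Phi$. By Lemma~\ref{lem:menu}(2), $\alpha_j(\Phi)=O(\vartheta^j)$. Hence $\alpha_\sharp\le\vartheta<1$.

\medskip\noindent\emph{Part 2, necessity.} Assume $\alpha_\sharp<1$. Suppose that $P_\pi w=w$ but $P_{sa}w\ne w(s)$ for some $(s,a)$. After a change of sign, $P_{sa}w<w(s)$. Let $\Phi$ consist of $\pi$ and the extra action $a$ at $s$. Then $T_\Phi w=w$ and $|w|_\Phi\ge\sigma_\Phi(w)>0$, so $\alpha(\Phi)=1$. This contradiction proves (H1).

Now let $\mu$ have support $\Phi$ and recurrent set $\cC$, and let $v\in E_\mu$. Put $v_k=T_\Phi^kv$ and $z_k=v_k-P_\mu^kv$. At a state of $\cC$, all actions of $\Phi$ lead into the same cyclic subclass. Since $v$ is constant on these subclasses, induction gives $z_k=0$ on $\cC$. Moreover,
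\[
\|z_{k+1}-P_\mu z_k\|_\infty=\|T_\Phi v_k-P_\mu v_k\|_\infty\le\sigma_\Phi(v_k)\le|v_k|_\Phi\longrightarrow0 .
\]
The transient block of $P_\mu$ has spectral radius below one, so $z_k\to0$. For $k$ divisible by $d$ we have $v=v_k-z_k$. Letting $k\to\infty$ gives $|v|_\Phi=0$. Thus $E_\mu\subseteq N_\Phi$, which is (H2).
\end{proof}

\section{Examples}\label{app:ex}

\paragraph{Three states.} There are two actions, and they differ only at state $1$:
\[
P_{1,1}=\tfrac15(3,0,2),\quad P_{1,2}=\tfrac15(0,3,2),\quad P_{2,a}=\tfrac15(4,1,0),\quad P_{3,a}=\tfrac15(2,3,0).
\]
In the coordinates $x=v(1)-v(2)$ and $y=v(2)-v(3)$, the policies act as $\frac25M_1$ and $\frac25M_2$, where
\[
M_1=\begin{bmatrix}-1/2&-1\\1&0\end{bmatrix},\qquad M_2=\begin{bmatrix}-2&-1\\1&0\end{bmatrix}.
\]
Both matrices, and their convex combinations, have spectral radius one. The product $M_2^3M_1$ has determinant $1$ and trace $-4$, hence spectral radius $2+\sqrt3$. This gives the lower bound on $\bar\rho$.

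A menu with both actions at state $1$ acts as $\frac25f$, where $f(x,y)=(\max\{-x/2,-2x\}-y,\,x)$. This map belongs to the family studied in~\cite{lagarias}. The vectors
\[
b_1=(1,0),\ b_2=(0,1),\ b_3=(-\tfrac12,1),\ b_4=(-1,0),\ b_5=(0,-1),\ b_6=(2,-1)
\]
cut the plane into six cones, on each of which $f$ is linear. Their orbits are
\[
b_1\mapsto b_3\mapsto\tfrac12b_5\mapsto\tfrac12b_1,\qquad b_2\mapsto b_4\mapsto b_6\mapsto2b_2 .
\]
Thus $f^3$ preserves each cone and scales its two generators by $2$ and $1/2$. Hence $\kappa_\sharp=\frac25\,2^{1/3}$. For this menu, a vector in $N_\Phi$ has $x=0$, and invariance then forces $y=0$. So $N_\Phi=\operatorname{span}(\one)$ and $\alpha_\sharp=\kappa_\sharp$.

\paragraph{Four states.} Let $\cS=\mathbb Z/4\mathbb Z$. Action $a\in\{0,1\}$ moves from $s$ to $s+a$ or $s+a+1$ with equal probability. Every policy contains the cycle $s\to s+1$. It also has a self-loop unless it always uses $a=1$, in which case it has a cycle of length three. All policies are therefore ergodic, and $\rtr<\gamma$ by Theorem~\ref{thm:struct}.

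Let $\pi_t$ use $a=1$ at $t\pm1$ and $a=0$ elsewhere. Then $P_{\pi_t}$ maps the indicator of $\{t,t+1\}$ to the indicator of $\{t-1,t\}$. There are thus products of every length with diameter seminorm one, and $\bar\rho=\gamma$ by~\eqref{eq:jsr}.

\paragraph{Two states.} Both actions at state $2$ lead to state $1$. At state $1$, action $1$ leads to state $2$. Action $2$ stays at state $1$ with probability $q$ and otherwise leads to state $2$. The policy using action $1$ is periodic, so $\rtr=\bar\rho=\gamma$.

If $\Phi(1)$ is a singleton, then $N_\Phi=\mathbb R^2$ and $\alpha(\Phi)=0$. Otherwise $N_\Phi=\operatorname{span}(\one)$, and $T_\Phi$ sends $x=v(1)-v(2)$ to $-x+qx_+$. The second iterate of this map is multiplication by $1-q$. Hence $\alpha_\sharp=\sqrt{1-q}$.

Now take $q=1/2$ and $\gamma\ge3/4$; for smaller $\gamma$ the claimed bound on $K_\gamma(4)$ is trivial. Let $g(1,2)=1$ be the only positive gap, and let $e_0(1,\cdot)=4$ and $e_0(2,\cdot)=0$. The difference $x_k=u_k(1)-u_k(2)$ satisfies $x_{k+1}=-\gamma x_k+(\gamma x_k/2-1)_+$. Put $y_k=\gamma x_k-2$. If $y_k>0$, then $Q_{k+1}\notin\cX^*$ and
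\[
y_{k+2}=\tfrac12\gamma^2y_k-2(1-\gamma^2).
\]
Since $y_0\ge1$, we get $y_{2i}\ge4^{-i}-8(1-\gamma)$ for as long as the right side is positive. Therefore $K_\gamma(4)\ge\log_2(1/(8(1-\gamma)))$.

\paragraph{An uncontrolled component.} Let $s=(y,z)$, where $z$ evolves by a kernel $G$ that depends on neither $y$ nor the action. Assume that $P(y',z'|y,z,a)\ge\delta\,\nu(y')G(z'|z)$ for a probability vector $\nu$. Every function of $z$ lies in every $N_\Phi$. For $v\in[0,1]^n$, the vector $T_\Phi v$ is a function of $z$ plus a vector with entries in $[0,1-\delta]$. Hence $\alpha_\sharp\le1-\delta$. On the other hand, $\kappa_\sharp$ is at least the subdominant eigenvalue modulus of $G$, which equals one if $G$ is periodic or multichain.

\section{Auxiliary statements and proofs}

\subsection{Proof of Lemma~\ref{lem:menu}}\label{app:menu}
\begin{proof}
Every $v$ can be written as a constant vector plus $\dm v\,v'$ with $v'\in[0,1]^n$. It can also be written as an element of $N_\Phi$ plus $|v|_\Phi v''$ with $v''\in[0,1]^n$. Homogeneity and~\eqref{eq:shift} give the two inequalities in part~1. Both sequences are therefore submultiplicative, and Fekete's lemma shows that the infima are limits.

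Let $f(v)=\max_{0\le j<n}\sigma_\Phi(T_\Phi^jv)$. This function is continuous, positively homogeneous, and unchanged when an element of $N_\Phi$ is added to $v$. If $f(v)=0$, induction gives $T_\Phi^jv=P_\pi^jv$ for $j<n$, and so $v\in N_\Phi$. Thus $f$ has a positive minimum on the unit sphere of $\mathbb R^n/N_\Phi$. This proves part~2, which is trivial if the quotient is zero.

Finally, $\alpha_k(\Phi)\le\kappa_k(\Phi)$ by~\eqref{eq:shift}. Also $T_\Phi^kv=P_{\pi_k}\cdots P_{\pi_1}v$ for suitable maximizing policies. The comparison of rates now follows from~\eqref{eq:jsr}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
Subtracting the Bellman equation from the update gives $e_{k+1}(s,a)=\gamma P_{sa}u_k$. This yields both identities and the bound on $\dm{e_{k+1}}$. Next, $u_k(s)=\max_a\{e_k(s,a)-g(s,a)\}$ lies between $\min e_k$ and $\max e_k$, because $\min_ag(s,a)=0$. For the last claim, set $R(s,a)=V^*(s)-g(s,a)-\gamma P_{sa}V^*$. Then $V^*(s)-g(s,a)$ solves the Bellman equation.
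\end{proof}

\subsection{Proof of Proposition~\ref{prop:tube}}\label{app:tube}
\begin{proof}
For $j\ge k$ we have $u_{j+1}=Gu_j$, where $(Gu)(s)=\max_{a\in\Phi(s)}\{\gamma P_{sa}u-g(s,a)\}$. Part~1 follows by iterating $\gamma T_\Phi u-g_\Phi\one\le Gu\le\gamma T_\Phi u$.

For $w\in N_\Phi$, the vector $Gu-G(u-w)=\gamma P_\pi w$ lies in $N_\Phi$. Since $\Phi\supseteq\Phi^*$, the entries of $G(u-w)$ lie between $\gamma\min(u-w)$ and $\gamma\max(u-w)$. Hence $|Gu|_\Phi\le\gamma\dm{u-w}$, and minimizing over $w$ proves part~2.

For part~3, let $j\ge k$, let $a\in\Phi(s)$ have $g(s,a)\ge\delta$, and let $b\in\Phi^*(s)$. Then
\[
Q_{j+1}(s,a)-Q_{j+1}(s,b)\le\gamma|u_j|_\Phi-\delta\le(\gamma-1)\delta<0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tr}}\label{app:tr}
\begin{proof}
\emph{Part 1.} Put $\beta=\kappa_\sharp+\varepsilon$. If $\beta\ge1$, Lemma~\ref{lem:gap} gives the claim with $c=1$. Assume $\beta<1$. By Theorem~\ref{thm:struct}(1) and its proof, (H1) and (H2) hold and every $E_\pi$ equals $\operatorname{span}(\one)$.

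Choose $L\ge1$ with $\kappa_L(\Phi)\le\beta^L/2$ for all menus, and put $\eta=\beta^L/(2L)$. Choose a positive multiple $J$ of $L$ with $\Gamma\vartheta^J\le\eta$. These choices depend only on $P$ and $\varepsilon$.

The sequence $v_j=\gamma^{-j}u_j$ solves~\eqref{eq:cost} with the full menu and the nondecreasing costs $c_j=\gamma^{-j-1}g$. These costs vanish on an optimal policy. The numbers $x_j=\dm{v_j}$ are nonincreasing. Applying~\eqref{eq:L1} from time $j$ gives $x_{j+J}\le\eta x_j$.

Divide time into blocks $[j,j+L)$, where $j$ is a multiple of $L$. Call $(s,a)$ \emph{critical} for such a block if
\[
c_j(s,a)<x_j\qquad\text{and}\qquad c_{j+L-1}(s,a)>\eta x_j .
\]
In that case $c_{j'}(s,a)>\eta x_j\ge x_{j'}$ for all $j'\ge j+J$. Each pair is therefore critical for at most $J/L$ blocks, and at most $mJ/L$ blocks have a critical pair.

Consider a block with no critical pair and $x_j>0$. Let $\Phi(s)=\{a:c_j(s,a)<x_j\}$, which contains $\Phi^*(s)$. For $i$ in the block and $a\notin\Phi(s)$,
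\[
P_{sa}v_i-c_i(s,a)\le\max v_i-x_j\le\min v_i ,
\]
so $a$ can be omitted from the maximum. Every action in $\Phi$ has cost at most $\eta x_j$ throughout the block. Hence $T_\Phi v_i-\eta x_j\one\le v_{i+1}\le T_\Phi v_i$. After $L$ steps,
\[
x_{j+L}\le(\kappa_L(\Phi)+L\eta)x_j\le\beta^Lx_j .
\]
The bound $x_{j+L}\le\beta^Lx_j$ also holds if $x_j=0$. Counting blocks gives $x_k\le\beta^{k-L-mJ}x_0$. For $k\ge1$, Lemma~\ref{lem:gap} yields
\[
\dm{e_k}\le\gamma^kx_{k-1}\le\beta^{-1-L-mJ}(\gamma\beta)^k\dm{e_0}.
\]
So $c=\beta^{-1-L-mJ}$ works, including at $k=0$.

\medskip\noindent\emph{Part 2.} Choose $\Phi$ with $\kappa(\Phi)=\kappa_\sharp$. Let $R=0$ on $\Phi$ and $R=-1$ elsewhere, so that $V^*=0$ and $g=-R$. Take a nonconstant $v\in[0,1]^n$ that attains $\kappa_k(\Phi)$, and set $e_0(s,a)=v(s)$. Then $u_0=v$. Proposition~\ref{prop:tube}(3), applied to the full menu with $\delta=1$, puts $\Phi$ in force at time $0$. As $g_\Phi=0$, we get $u_k=\gamma^kT_\Phi^kv$. Hence $\dm{e_k}\ge\gamma^k\kappa_k(\Phi)\ge\rtr^k\dm{e_0}$.
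\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}
\begin{proof}
\emph{Part 1.} At time $k=\lceil\log r/\log(1/\gamma)\rceil$ we have $\dm{u_k}\le\bar\Delta$, so $\Phi^*$ is in force by Proposition~\ref{prop:tube}(3). This settles the case $\beta=1$ and the case $r=1$.

Let $\beta<1$ and $r>1$. Lemma~\ref{lem:lock} applies by Theorem~\ref{thm:struct}(2). Choose $C_1\ge1$ with $\alpha_t(\Phi)\le C_1\beta^t$ for all $t$ and $\Phi$. Let $J\ge0$ be the least integer with
\begin{equation}\label{eq:J}
2\Gamma\vartheta^J<(1-\gamma)^2 .
\end{equation}
Then $J=O(\log(e/(1-\gamma)))$, with a constant that depends only on $P$.

Put $g_0=r\bar\Delta$. Let $g_1>\dots>g_q=\bar\Delta$ be the distinct positive gaps below $g_0$, so that $q\le m$. Define $\Phi_i(s)=\{a:g(s,a)\le g_i\}$ for $1\le i\le q$, and $\Phi_{q+1}=\Phi^*$. We construct times $k_i$ such that
\begin{equation}\label{eq:stage}
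\Phi_i\text{ is in force at time }k_i,\qquad |u_{k_i}|_{\Phi_i}\le\frac{2g_{i-1}}{1-\gamma}.
\end{equation}
Proposition~\ref{prop:tube}(3) with $\delta=g_0$ allows $k_1=0$. Given $k_i$, let
\[
t_i=\left\lceil\frac{\log(2C_1g_{i-1}/g_i)}{\log(1/(\gamma\beta))}\right\rceil,\qquad k'=k_i+t_i .
\]
By Proposition~\ref{prop:tube}(1),
\[
|u_{k'}|_{\Phi_i}\le C_1(\gamma\beta)^{t_i}\frac{2g_{i-1}}{1-\gamma}+\frac{g_i}{1-\gamma}\le\frac{2g_i}{1-\gamma}.
\]
Apply~\eqref{eq:L2} to $v_j=\gamma^{-j}u_{k'+j}$, with the menu $\Phi_i$, the costs $c_j=\gamma^{-j-1}g$, and an optimal policy $\pi$. If $g(s,a)=g_i$ and $k\ge J+1$, then~\eqref{eq:J} gives
\[
(P_{sa}-P_{s\pi(s)})v_k<c_J(s,a)+(1-\gamma)g_i\le c_{J+1}(s,a)\le c_k(s,a).
\]
Thus $a$ does not maximize $Q_{k'+k+1}(s,\cdot)$, and $\Phi_{i+1}$ is in force at time $k_{i+1}=k'+J+1$. The norm bound in~\eqref{eq:stage} for $i+1$ follows from Proposition~\ref{prop:tube}(2) and $N_{\Phi_i}\subseteq N_{\Phi_{i+1}}$.

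The identification time is at most $k_{q+1}+1$. The logarithms in the $t_i$ telescope, and $g_0/g_q=r$. Therefore
\[
K_\gamma(r)\le\frac{\log r}{\log(1/(\gamma\beta))}+m\left(\frac{\log(2C_1)}{\log(1/\beta)}+J+2\right)+1,
\]
which proves part~1.

\medskip\noindent\emph{Part 2.} Choose $\Phi$ with $\alpha(\Phi)=\alpha_\sharp$, and take $c_0$ from Lemma~\ref{lem:menu}(2). Fix $k\ge0$ and $v\in[0,1]^n$ with $|T_\Phi^kv|_\Phi=\alpha_k(\Phi)\ge\alpha_\sharp^k$. By that lemma, there are $\ell\in[k,k+n-1]$, a state $s_0$, and $a_0,b_0\in\Phi(s_0)$ with
\[
(P_{s_0a_0}-P_{s_0b_0})\,\gamma^\ell T_\Phi^\ell v\ge D:=c_0\gamma^{n-1}\rid^k>0 .
\]
Put $\Delta=\gamma(1-\gamma)D/2<1$. By Lemma~\ref{lem:gap}, there is a reward with $V^*=-v$ and
\[
g(s,a)=\begin{cases}1,&a\notin\Phi(s),\\ \Delta,&s=s_0,\ a\in\Phi(s_0)\setminus\{b_0\},\\0,&\text{otherwise}.\end{cases}
\]
Here $\bar\Delta=\Delta$, and $b_0$ is the only optimal action at $s_0$. Start from $Q_0=0$, so that $u_0=v$ and $\dm{e_0}\le2$. Proposition~\ref{prop:tube}(3) with $\delta=1$ puts $\Phi$ in force at time $0$, and $g_\Phi=\Delta$. By Proposition~\ref{prop:tube}(1),
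\[
Q_{\ell+1}(s_0,a_0)-Q_{\ell+1}(s_0,b_0)\ge\gamma\Bigl(D-\frac{\Delta}{1-\gamma}\Bigr)-\Delta=\frac{\gamma D}2>0 .
\]
Hence $Q_{\ell+1}\notin\cX^*$, and $K_\gamma(r)\ge k+2$ whenever $r\ge2/\Delta$.

With $c=c_0/4$, the condition $r\ge2/\Delta$ reads $k\le X$, where
\[
X=\frac{\log(c\gamma^n(1-\gamma)r)}{\log(1/\rid)}.
\]
If $X\ge0$, the choice $k=\lfloor X\rfloor$ gives $K_\gamma(r)\ge X$. If $X<0$, this inequality is trivial. Since $\rid\le\gamma$, the factor $\gamma^n$ lowers $X$ by at most $n$. This proves part~2. The limit follows by letting $r\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{proof}
Every $u_0$ is realized by $e_0(s,a)=u_0(s)$, for which $\dm{e_0}=\dm{u_0}$. By Lemma~\ref{lem:gap}, it therefore suffices to study bounds of the form $\dm{u_k}\le c\beta^k\dm{u_0}$. If all gaps vanish, then $u_k=\gamma^kT_\cA^ku_0$ and the claim follows from Lemma~\ref{lem:menu}. Otherwise put $B=\max g/(1-\gamma)>0$. Proposition~\ref{prop:tube} gives
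\begin{equation}\label{eq:two}
\bigl|\,\dm{u_k}-\gamma^k\dm{T_\cA^ku_0}\bigr|\le B,\qquad
\dm{u_j}\le\bar\Delta\ \Longrightarrow\ u_{j+t}=\gamma^tT_{\Phi^*}^tu_j .
\end{equation}

Suppose that a bound holds with constants $c$ and $\beta$. Take $u_0=\lambda v$ with $v\in[0,1]^n$. Letting $\lambda\to\infty$ in~\eqref{eq:two} gives $c\beta^k\ge\gamma^k\kappa_k(\cA)$. Taking $\lambda=\bar\Delta$ gives $c\beta^k\ge\gamma^k\kappa_k(\Phi^*)$. Hence $\beta\ge\gamma\max\{\kappa(\cA),\kappa(\Phi^*)\}$.

Conversely, let $\beta<1$ exceed this value. Choose $C\ge1$ with $\gamma^k\kappa_k(\Phi)\le C\beta^k$ for both menus and all $k$. Choose $J\ge0$ with $2B\gamma^J\le\bar\Delta$. Let $k_1$ be the first $k\ge0$ with $C\beta^k\dm{u_0}\le B$.

For $k<k_1$,~\eqref{eq:two} gives $\dm{u_k}\le2C\beta^k\dm{u_0}$. Since $\dm{u_k}$ is nonincreasing,
\[
\dm{u_k}\le2C\beta^{k-J-1}\dm{u_0}\qquad(0\le k\le k_1+J).
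\]
Also $\dm{u_{k_1}}\le2B$, so $\dm{u_{k_1+J}}\le\bar\Delta$. The second part of~\eqref{eq:two} applies from time $k_1+J$ on. It yields $\dm{u_k}\le2C^2\beta^{k-J-1}\dm{u_0}$ for all $k$.
\end{proof}

\end{document}
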